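# Symmetry Decides the Complexity of the Capacitated Line-Constrained k-median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the line-constrained $k$-median problem, $k$ facilities placed on a given line serve $n$ demand points. In $L_1$ and $L_\infty$ it admits almost linear time algorithms for every line. We show that the direction of the line matters once the points have unit demands and each facility can serve at most $c$ of them. In the $L_1$ and $L_\infty$ planes the problem is then polynomial for horizontal, vertical and diagonal lines, and NP-hard for every other fixed rational slope, already for $c=3$. More generally, for every fixed semialgebraic norm in any fixed dimension, a symmetry condition separates the polynomial rational lines from the NP-hard ones. In the plane, the condition is that the norm is preserved by a linear reflection in the line. For rational polyhedral norms our algorithm is exact and facilities may lie anywhere on the line. For other norms it takes a finite set of allowed sites and finds the optimum to any given number of bits.

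**Keywords:** k-median · Capacities · Dynamic programming · Dichotomy

## 1 Introduction

In the capacitated $k$-median problem we are given a multiset $P$ of $n$ *demand points* in $\mathbb{R}^d$ and integers $k,c\le n$ with $kc\ge n$. We open at most $k$ *facilities*, which may coincide, and assign every $p\in P$ to a facility $q(p)$, so that no facility serves more than $c$ points. The goal is to minimize

$$\sum_{p\in P}\|p-q(p)\|.$$

The points are unweighted, and larger demands are modelled by repetition. An instance is *balanced* if $n=kc$. We require all facilities to lie on a *facility line* $\chi$. In the *continuous* version they can be anywhere on $\chi$. In the *discrete* version they must belong to a given finite set of *sites* $X\subset\chi$.

Without capacities the problem is well understood. Wang and Zhang [20] gave fast algorithms for a horizontal line in the $L_1$ and $L_\infty$ planes. Gawrychowski and Zatorski [13] removed the restriction on the slope. They observed that the distance from a demand point is convex along $\chi$, and that this alone yields a DAG with Monge weights. In fact unimodality suffices for polynomial time [14], and Chen and Xu [7] recently obtained almost linear time for all piecewise linear unimodal costs. The underlying $k$-link path problem can now be solved in $\mathcal{O}(n\log n)$ time [8]. So for a polyhedral norm all lines are about equally easy. We ask whether this remains true with capacities.

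With equal capacities, the problem is polynomial if the demand points themselves lie on $\chi$ [1, 6]. Mirchandani et al. [17] solve capacitated problems on a line whose costs have a monotonicity property, and Even et al. [12] solve capacitated stabbing of intervals. The hardness results on a line in [1, 6] use unequal capacities or costs more general than distances. For demand points anywhere in a space of fixed dimension there is a quasi-polynomial approximation scheme [9]. We know of no exact polynomial algorithm for a line in the Euclidean plane, even in the discrete version, and of no hardness result for a slanted line in $L_1$.

We show that the answer depends on a symmetry. Call $\chi$ an *axis* of the norm if all distance functions along $\chi$ that are not V-shaped have the same shape, up to translation and scaling (Definition 4). We prove that the discrete version is polynomial on an axis, and so is the continuous version if the norm is polyhedral. On every other line both versions are NP-hard, even for balanced instances. For the usual norms this gives the following classification of rational lines.

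| Norm | Dimension | Polynomial for | All other lines |
|---|---|---|---|
| $L_1$, $L_\infty$ | $2$ | slopes $0,\pm1,\infty$ | NP-hard for $c=3$ |
| $L_1$ | $d$ | directions $e_i$ and $e_i\pm e_j$ | NP-hard |
| $L_\infty$ | $d$ | directions in $\{-1,0,1\}^d$ | NP-hard |
| $L_p$, rational $p>1$, $p\neq2$ | $2$ | slopes $0,\pm1,\infty$ (\*) | NP-hard |
| $L_2$ | $d$ | every line (\*) | none |

(\*) Discrete version, to any given number of bits.

Our planar algorithm works for every norm and line as long as all demand points lie on one side of the line. In the plane, hardness therefore comes from the two sides seeing the line differently. For a fixed line our reductions use coordinates with polynomially many bits. If the slope is part of the input, the planar $L_1$ problem is strongly NP-hard.

## 2 Preliminaries

The dimension, the norm and the line are fixed unless stated otherwise, and all input coordinates are rational. The norm is *semialgebraic*: its unit ball is a Boolean combination of polynomial inequalities with rational coefficients. It is *polyhedral* if the ball is a polytope with rational vertices. For other norms the optimum can be irrational, and even one median can have high algebraic degree [2]. Solving an instance then means finding a solution of cost at most $\mathrm{OPT}+2^{-b}$, where $b$ is given in unary. Our hardness results apply to this task too.

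We write $\chi=\{xa: x\in\mathbb{R}\}$ for a rational vector $a$, scale the norm so that $\|a\|=1$, and identify the point $xa$ with the number $x$. Let

$$D(p,x)=\|p-xa\|.$$

This is a convex 1-Lipschitz function of $x$ that differs from $|x|$ by at most $\|p\|$. For $h>0$ we have $D(hp+ua,x)=h\cdot D(p,(x-u)/h)$.

We use the following standard facts, see [3, 5].

**Lemma 1.**

*(a) A semialgebraic function of one variable is affine on only finitely many maximal nondegenerate intervals.*

*(b) Let $g\ge0$ be continuous and semialgebraic on $\mathbb{R}$, with $g(x)\to\infty$ as $|x|\to\infty$ and with zero set $Z\ne\emptyset$. Then $g(x)\ge C\min(1,\mathrm{dist}(x,Z))^{E}$ for some constants $C,E>0$.*

*(c) A nonempty set defined by a first-order formula over the reals with rational coefficients contains an algebraic point. If a fixed formula defines a unique number from rational parameters, then this number can be approximated within $2^{-b}$ in time polynomial in $b$ and the length of the parameters.*

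An orientation of an edge-weighted graph is *circulating* if, at every vertex, the incoming and outgoing edges have the same total weight. Didimo et al. [10] proved that finding one is hard in planar graphs. The form below follows from [15, Lemma 2].

**Lemma 2.** *It is NP-hard to decide if a simple planar graph with positive integer edge weights, given in unary, has a circulating orientation.*

**Lemma 3 ([18, 19]).** *Every planar graph can be drawn in polynomial time on an integer grid of linear side length as follows. The vertices are disjoint vertical segments. Every edge is a horizontal segment that joins the segments of its endpoints and meets no other vertex segment.*

## 3 Classifying Facility Lines

**Definition 4.** *A point $p$ is* trivial *if $D(p,x)=|x-u|+v$ for some constants $u,v$. Points $p$ and $q$ are* similar *if $D(q,x)=D(hp+ua,x)+v$ for some constants $h>0$, $u$, $v$. The line $\chi$ is an* axis *if all nontrivial points of $\mathbb{R}^d$ are similar.*

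A slope $\tau\in(-1,1)$ is *regular* for $p$ if $D(p,x)-\tau x$ has a unique minimizer, denoted $x_p(\tau)$. By Lemma 1(a), all but finitely many slopes are regular. For regular $\tau$, the right derivative of $D(p,\cdot)$ at $x$ is at least $\tau$ exactly when $x\ge x_p(\tau)$. Hence $x_p$ is nondecreasing and determines $D(p,\cdot)$ up to an additive constant. In particular, $p$ is trivial if and only if $x_p$ is constant. Likewise, $p$ and $q$ are similar if and only if $x_q=hx_p+u$ on their common regular slopes, for some $h>0$ and $u$.

**Proposition 5.** *In the plane, $\chi$ is an axis if and only if the norm is preserved by a linear map that fixes $\chi$ pointwise and exchanges its two sides.*

*Proof.* Choose coordinates with $a=(1,0)$. Let $p=(0,1)$ and $\varphi(x)=D(p,x)$, so that $D(-p,x)=\varphi(-x)$. A linear isometry preserves area, so a map as in the statement has the form $(x,y)\mapsto(x-uy,-y)$. This map preserves the norm exactly when

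$$\varphi(-x)=\varphi(x-u)\quad\text{for all }x. \tag{1}$$

Points of $\chi$ are trivial, and every other point is similar to $p$ or $-p$. So (1) implies that $\chi$ is an axis.

Conversely, let $\chi$ be an axis. If $p$ is trivial, then (1) holds for some $u$. Otherwise $p$ and $-p$ are similar, so $-x_p(-\tau)=hx_p(\tau)+u$. Subtracting the same identity for $-\tau$ gives

$$x_p(\tau)-x_p(-\tau)=h\,(x_p(\tau)-x_p(-\tau)).$$

The left side is positive for $\tau$ close to $1$, so $h=1$. Thus $\varphi(-x)=\varphi(x-u)+v$, and comparing the minima gives $v=0$. □

For $p\ne2$, the linear isometries of the $L_p$ plane are the eight symmetries of the square. Its axes are therefore the lines of slope $0,\pm1,\infty$. In $L_2$ every distance function has the form $\sqrt{(x-u)^2+h^2}$, so every line is an axis, in any dimension.

**Proposition 6.** *In $L_1$, the line $\chi$ is an axis if and only if $|a_i|\in\{0,\frac12,1\}$ for all $i$. In $L_\infty$, it is an axis if and only if $|a_i|\in\{0,1\}$ for all $i$.*

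*Proof.* Under either condition the distance function of every nontrivial point has three pieces, with slopes $-1,0,1$. All such points are similar.

Suppose the condition fails. In $L_1$ we then have $0<|a_i|<\frac12$ for some $i$. The distance functions of $e_i$ and $-e_i$ have three pieces, and their middle slopes are the two numbers $\pm(1-2|a_i|)$. In $L_\infty$ we have $0<|a_i|<1$ for some $i$, and $D(\pm e_i,x)=\max(|x|,1\mp a_ix)$ has middle slope $\mp a_i$. Similar points have the same slopes, so $\chi$ is not an axis. □

For a line that is not an axis, we need two points whose distance functions rest differently in the same V-shaped valley.

**Lemma 7.** *Suppose that $\chi$ is not an axis. Then there are algebraic points $p_0,p_1$ and algebraic numbers $-1<\alpha<\beta<1$, $\lambda>0$, $\kappa>1$, $v_0,v_1$ with the following property. For $H(x)=\max(\alpha x,\beta x)$, both functions*

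$$g_t(x)=D(p_t,x)-v_t-H(x),\qquad t\in\{0,1\},$$

*are nonnegative. The zeros of $g_0$ are exactly $1$ and $-\lambda$, and the zeros of $g_1$ are exactly $-\lambda$ and $\kappa$.*

*Proof.* Take nontrivial points $p,q$ that are not similar, and consider only slopes that are regular for both. For $\alpha<\beta$ let $L_p(\alpha,\beta)=x_p(\beta)-x_p(\alpha)$. If this is positive, let $m_p(\alpha,\beta)$ be the slope of the chord of $D(p,\cdot)$ between $x_p(\alpha)$ and $x_p(\beta)$. By regularity, $\alpha<m_p(\alpha,\beta)<\beta$.

We claim that, for some $\alpha<\beta$, both $m_p(\alpha,\beta)$ and $m_q(\alpha,\beta)$ are defined and they differ. Assume not. Choose $\alpha<\gamma$ such that $L_p(\alpha,\gamma)$ and $L_q(\alpha,\gamma)$ are positive, and let $\alpha<\beta<\gamma$. Let $m$ be the common value of those of $m_p(\alpha,\beta)$, $m_q(\alpha,\beta)$ that are defined, or any number in $(\alpha,\beta)$ if neither is. Define $m'$ in the same way for $(\beta,\gamma)$. Then

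$$m_p(\alpha,\gamma)=\vartheta_p m+(1-\vartheta_p)m',\qquad\text{where }\vartheta_p=\frac{L_p(\alpha,\beta)}{L_p(\alpha,\gamma)},$$

and the same holds for $q$. Since $m<\beta<m'$, we get $\vartheta_p=\vartheta_q$. This is true for every $\beta$, so $x_q=hx_p+u$ on $[\alpha,\gamma]$ for some $h>0$ and $u$. As $x_p$ is not constant there, $h$ and $u$ do not change when the interval is enlarged. Hence $p$ and $q$ are similar, a contradiction.

Fix $\alpha,\beta$ as in the claim. Translate $p$ along $\chi$ so that the supporting lines of $D(p,\cdot)$ with slopes $\alpha$ and $\beta$ meet at a point $(0,v)$. Write $x_p(\alpha)=-\ell$ and $x_p(\beta)=r$. The chord has slope $(\alpha\ell+\beta r)/(\ell+r)\in(\alpha,\beta)$. So $\ell,r>0$, and this slope is determined by $r/\ell$. The function $D(p,x)-v-H(x)$ is nonnegative and vanishes exactly at $-\ell$ and $r$.

Do the same for $q$. By the claim the two ratios differ, so we can name the points $p_0,p_1$ so that $r_0/\ell_0<r_1/\ell_1$. Because $H$ is positively homogeneous, scaling a point together with its constant $v$ scales the two zeros. Put $\lambda=\ell_0/r_0$, and scale $p_0$ by $1/r_0$ and $p_1$ by $\lambda/\ell_1$. Then $\kappa=\lambda r_1/\ell_1>1$. The required property is first-order, so by Lemma 1(c) all the data can be chosen algebraic. □

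## 4 Computing Capacitated k-median on an Axis

We first solve the discrete version in an arbitrary normed plane, assuming that $\chi$ is the $x$-axis and that $P$ lies in the closed upper half-plane.

Perturb the $i$-th point symbolically by $(i^2\varepsilon,i\varepsilon)$. For small $\varepsilon>0$ the heights become positive and distinct. Moreover, no two points are collinear with a site, because the relevant determinant is a quadratic polynomial in $\varepsilon$ with leading coefficient $\pm ij(i-j)\neq0$. There are finitely many solutions, so for small $\varepsilon$ an optimum of the perturbed instance is also an optimum of the original one. All geometric notions below refer to the perturbed points, while the dynamic program uses the original distances.

The *leader* of a point is the segment that joins it to its facility.

**Lemma 8.** *In some optimal solution, leaders ending at different sites are disjoint.*

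*Proof.* Among the optima of the perturbed instance, choose one with the least total Euclidean length. Suppose that leaders $px$ and $qx'$ with $x\ne x'$ share a point $o$. Exchange the facilities of $p$ and $q$. The loads do not change, and by the triangle inequality at $o$ the cost does not increase. The point $o$ is not on the segment $px'$, since otherwise $o=p$ and $p,q,x'$ would be collinear. So the Euclidean length strictly decreases, a contradiction. □

Given such a solution, order the points by their sites, and points with a common site by the directions of their leaders, from left to right. By redistributing points among coinciding facilities, we can assume that every facility serves a consecutive block. The order has the following property:

$$\text{if } q \text{ is lower than } p\text{, then } q \text{ precedes } p \iff q \text{ lies to the left of the leader of } p. \tag{2}$$

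For a common site this is the definition. For different sites it holds because the leader of $q$ stays below the height of $p$ and does not meet the leader of $p$.

The order is not known in advance. We recover it by splitting at the leader of the highest point, an idea used in boundary labeling [4]. A related recursion appears in [12].

A *seat* is a triple $(x,f,t)\in X\times[k]\times[c]$. It stands for the $t$-th place at the $f$-th facility, which is located at $x$. It may be *followed* by $(x,f,t+1)$, or by $(x',f+1,1)$ for any $x'\ge x$. A *node* is a point of $P$ together with a seat, and it determines a leader. We add two artificial nodes $\mathsf{source}$ and $\mathsf{sink}$, with infinitely high vertical leaders at $-\infty$ and $+\infty$. The source may be followed by any seat $(x,1,1)$, and any seat may be followed by the sink.

For nodes $U,W$ with sites $x_U\le x_W$, let $R(U,W)$ be the set of points that are lower than both nodes and lie to the right of the leader of $U$ and to the left of the leader of $W$. If $R(U,W)=\emptyset$, let $S(U,W)$ be $0$ when $W$ may follow $U$, and $\infty$ otherwise. If $R(U,W)$ is nonempty and $r$ is its highest point, let

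$$S(U,W)=\min_V\ \big(S(U,V)+D(r,x_V)+S(V,W)\big),$$

where $V$ ranges over the nodes with point $r$ and $x_U\le x_V\le x_W$.

**Theorem 9.** *Suppose that $P$ lies in a closed half-plane bounded by $\chi$, and that the distances from $P$ to the $m$ sites are given. For any norm, the discrete version can be solved with $\mathcal{O}(n^2(mkc)^3)$ arithmetic operations, and with $\mathcal{O}(n^3m^3)$ for balanced instances.*

*Proof.* We show that $S(\mathsf{source},\mathsf{sink})$ is the optimum. In the recurrence, the leader of $V$ lies between those of $U$ and $W$ at height $0$ and at the height of $r$, hence at all heights in between. Therefore $R(U,W)$ is the disjoint union of $R(U,V)$, $\{r\}$ and $R(V,W)$. So the recursion terminates, and a finite value of $S(\mathsf{source},\mathsf{sink})$ unfolds into a sequence of nodes that contains each point once, with each seat following the previous one. This is a feasible solution of the same cost.

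Conversely, write the solution from Lemma 8 as a sequence of nodes. Let $U$ precede $W$ in this sequence, and suppose that all nodes between them are lower than both. By (2), the points between them are exactly $R(U,W)$. Choosing the highest node between them as $V$ shows by induction that $S(U,W)$ is at most the cost of these points.

There are $\mathcal{O}((nmkc)^2)$ pairs of nodes. Each takes $\mathcal{O}(n+mkc)=\mathcal{O}(mkc)$ operations.

In a balanced instance, $(f,t)$ is determined by the position of a node in the sequence. The position of $W$ is that of $U$ plus $|R(U,W)|+1$, and likewise for $V$. We tabulate the sizes and highest points of all sets $R(U,W)$ with $\mathcal{O}(n^3m^2)$ operations. This leaves $\mathcal{O}(n^3m^2)$ states with at most $m$ choices each. □

**Theorem 10.** *If $\chi$ is an axis, the discrete version can be solved in polynomial time, within additive error $2^{-b}$. If moreover the norm is polyhedral, both versions can be solved exactly in polynomial time.*

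*Proof.* If all points of $\mathbb{R}^d$ are trivial, we replace each demand point by its nearest point $x_p(0)$ on $\chi$. Otherwise fix a rational nontrivial point $p_*$, which exists because the trivial points form a closed set. Fix also rational slopes $\alpha<\beta$ that are regular for $p_*$ and satisfy $x_{p_*}(\alpha)<x_{p_*}(\beta)$. Every $p\in P$ satisfies

$$D(p,x)=D(hp_*+ua,x)+v$$

for some $h\ge0$, $u$ and $v$, where $h=0$ for trivial points. We find $h$ and $u$ from the equations $x_p(\tau)=hx_{p_*}(\tau)+u$ for $\tau\in\{\alpha,\beta\}$, and replace $p$ by $hp_*+ua$.

In both cases the costs of all solutions change by the same constant, and the new points lie in one half-plane bounded by $\chi$. By Lemma 1(c), we can round them to rational points of this half-plane and then evaluate their distances to the sites, each time with error at most $2^{-b}/(4n)$. Theorem 9 then returns a solution within $2^{-b}$ of the optimum.

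For a polyhedral norm all these numbers are rational and are computed exactly. Each $D(p,\cdot)$ is then piecewise linear with $\mathcal{O}(1)$ breakpoints, the median candidates of [13]. Every cluster has an optimal facility at one of its breakpoints, so the continuous version reduces to the discrete one with $m=\mathcal{O}(n)$. □

## 5 Proving Hardness for All Other Lines

Assume now that $\chi$ is not an axis. Fix the data from Lemma 7, and let $\sigma=\max(|\alpha|,|\beta|)<1$, so that $H$ is $\sigma$-Lipschitz.

A scaled copy of $p_0$ ties a location $z>0$ to $-\lambda z$, and a scaled copy of $p_1$ ties $-\lambda z$ to $\kappa z$. Since $\kappa>1$, a round trip ends at a new location. This lets us lay out the rows of a grid alternately on the two halves of $\chi$, with the ties as vertical edges. The picture of passing information back and forth across a valley comes from King and Krohn's proof for terrain guarding [16].

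Take an instance from Lemma 2 without isolated vertices. By doubling, assume that every edge weight $w_e$ is even. Let $M=\sum_e w_e$, and let $w_u$ be half of the total weight incident to the vertex $u$. An orientation is circulating if and only if every $u$ has incoming weight $w_u$. Draw the graph on the grid $[0,N]^2$ using Lemma 3, and put

$$\theta=\frac{\min(1,\kappa-1)}{N+1},\qquad \Delta=\frac{\min(1,\lambda)\,\theta}{2},\qquad \omega=\frac{(1-\sigma)\Delta}{8}.$$

For a column $i\in\{0,\frac12,1,\dots,N\}$ and a row $j\in\{0,1,\dots,N\}$, define

$$\mu(i,j)=(1+i\theta)\,\kappa^{\lfloor j/2\rfloor},\qquad z(i,j)=\begin{cases}\mu(i,j)&\text{if $j$ is even,}\\-\lambda\mu(i,j)&\text{if $j$ is odd.}\end{cases}$$

Since $1+(N+1)\theta\le\kappa$, different rows occupy disjoint intervals of $\chi$, and any two of the numbers $z(i,j)$ differ by at least $\Delta$.

We define two kinds of closed intervals of $\chi$, called *stations*. Each station $I$ has a *demand* $\mathrm{dem}(I)$.

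1. Every grid point $(i,j)$ on the segment of a vertex $u$ gives a *relay* $\{z(i,j)\}$. Its demand is $M$ times the number of adjacent grid points on that segment, plus $w_u$ if it is the lowest point of the segment.
2. Every edge $e$, drawn from $(i,j)$ to $(i',j)$ with $i<i'$, gives a *switch* $[z(i+\frac12,j),\,z(i+\frac12,j)+\omega]$ of demand $w_e$. The two stations next to it on $\chi$ are the relays at $z(i,j)$ and $z(i',j)$.

Let $H_I=\min_{x\in I}H(x)$. Distinct stations satisfy $\mathrm{dist}(I,J)\ge 7\Delta/8$ and $|H_I-H_J|\le\sigma(\mathrm{dist}(I,J)+2\omega)$. Hence

$$\mathrm{dist}(I,J)-|H_I-H_J|\ \ge\ 5\omega. \tag{3}$$

Next we create the *free* demand points. Each free point $p$ gets a *price* $v(p)$, which is used only in the analysis.

1. For adjacent grid points $(i,j)$ and $(i,j+1)$ of a vertex segment, let $t=j \bmod 2$. We add $2M$ copies of the point $\mu(i,j)\,p_t$, with price $\mu(i,j)\,v_t$. These are the *links* between the two relays.
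2. For the switch $I$ of an edge $e$ and each of its two neighboring relays $J=\{z\}$, let $y$ be the endpoint of $I$ that faces $J$. By (3), some $q\in\chi$ between $y$ and $z$ satisfies $|q-y|-H_I=|q-z|-H_J$. We add $w_e$ copies of $q$, with this common value as their price. These are the *connectors* between $I$ and $J$.

The number $F$ of free points equals the sum of all demands. Let $c=2F+2$, and let $k$ be the number of stations. Finally, we put $c-\mathrm{dem}(I)$ further demand points, called *anchors*, in each station $I$. In a switch, half of them go to each endpoint. The resulting instance is balanced. We analyze its continuous version.

**Lemma 11.** *Some optimal solution has exactly one facility in every station.*

*Proof.* Take an optimal solution. Number the facilities, the stations and the anchors from left to right. The anchors lie on $\chi$, so we can permute them among the places they occupy to make their assignment order-preserving, without increasing the cost.

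The first $i$ stations contain between $ic-F$ and $ic$ anchors. The first $i$ facilities also serve between $ic-F$ and $ic$ anchors. So the $c-F$ anchors with numbers in $((i-1)c,\,ic-F]$ lie in the $i$-th station and are served by the $i$-th facility. This facility serves only $F<c-F$ other points. If it were outside the station, moving it towards the station would decrease the cost. □

Define the *slack* of a free point $p$ at a location $x$ in a station $I$ as $D(p,x)-v(p)-H_I$.

**Lemma 12.** *All slacks are nonnegative. Moreover, there is a number $\delta$ with $2^{-\mathcal{O}(N)}\le\delta\le\omega$ such that:*

*(a) A link has slack $0$ at its two relays, and at least $\delta$ in every other station.*

*(b) A connector has slack $0$ at its relay, $|x-y|$ at a location $x$ in its switch, and at least $\delta$ in every other station.*

*Proof.* Consider a link $\mu p_t$. Its slack at $x\in I$ is $\mu g_t(x/\mu)+H(x)-H_I$. The first term vanishes exactly at the two relays of the link, where also $H(x)=H_I$. Every other station is at distance at least $\Delta/2$ from both, and $1\le\mu\le\kappa^{N+1}$. By Lemma 1(b) the slack there is at least $C(\Delta/(2\kappa^{N+1}))^E$, where $C,E$ work for both $g_0$ and $g_1$. Let $\delta$ be the minimum of this number and $\omega$.

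For a connector, the first two values follow from the definition of its price. The segment from $q$ to any other station passes through $y$ or $z$, so by (3) the slack there is at least $5\omega$. □

Let $|I|$ be the length of a station, and put

$$K=\sum_{p\text{ free}}v(p)+\sum_I\Big(\mathrm{dem}(I)\,H_I+\tfrac12\,(c-\mathrm{dem}(I))\,|I|\Big).$$

**Lemma 13.** *If a circulating orientation exists, then some solution has cost $K$ and uses only endpoints of stations. Otherwise every solution costs at least $K+\delta$.*

*Proof.* Consider a solution with one facility in every station. Say that an anchor *moves* from $I$ to $J$ if it lies in $I$ and is served in $J\ne I$.

The total distance from the anchors of $I$ to any location in $I$ is $\frac12(c-\mathrm{dem}(I))|I|$, and each anchor contributes at most $\omega$ to it. A move from $I$ to $J$ therefore adds at least $\mathrm{dist}(I,J)-\omega$ to the cost of the anchors.

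The number of free points served in $I$ is $\mathrm{dem}(I)$, plus the number of moves out of $I$, minus the number of moves into $I$. A free point served in $I$ costs its price, plus $H_I$, plus its slack. Summing up,

$$\mathrm{cost}\ \ge\ K+\sum_{\text{moves }I\to J}\big(\mathrm{dist}(I,J)-\omega+H_I-H_J\big)+\sum_{p\text{ free}}\mathrm{slack}(p), \tag{4}$$

with equality if there are no moves. By (3), every move contributes at least $4\omega$.

Suppose that the optimum is less than $K+\delta$, and take the solution from Lemma 11. By (4) there are no moves, so each station $I$ serves exactly $\mathrm{dem}(I)$ free points. By Lemma 12, every link and every connector is served in one of its own two stations. A switch cannot serve connectors from both sides, because two such slacks add up to $\omega$. So the switch of $e$ serves all $w_e$ connectors from one side, and those from the other side go to their relay. Direct $e$ towards the vertex of that relay. The demands of the relays of a vertex $u$ add up to the number of links between them plus $w_u$. Hence these relays serve exactly $w_u$ connectors, and the orientation is circulating.

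Conversely, take a circulating orientation. In each switch, put the facility at the endpoint that faces the relay of the tail, and let it serve the connectors on that side. The other connectors go to the relay of the head. For a vertex $u$, number its relays from the bottom, and let $n_j\in[0,w_u]$ be the number of connectors served by the first $j$ of them. Of the $2M$ links between relays $j$ and $j+1$, assign $M+w_u-n_j$ to relay $j$ and the rest to relay $j+1$. Since $n_j=w_u$ for the last relay, every station receives exactly its demand. Serve all anchors in their own stations. There are no moves and all slacks are zero, so the cost is $K$. □

**Theorem 14.** *If $\chi$ is not an axis, then both versions are NP-hard, even for balanced instances and with additive error $2^{-b}$ allowed.*

*Proof.* For the discrete version, let $X$ consist of the endpoints of the stations. Lemma 13 applies to both versions. The instance has polynomially many points. Their coordinates, and $K$, are given by explicit formulas in fixed algebraic constants and have magnitude at most $2^{\mathcal{O}(N)}n$. So in polynomial time we can round all points and sites to rational ones within distance $\delta/(20n)$, keeping the sites on $\chi$. This changes the cost of any solution by at most $\delta/10$. A solution within $\delta/10$ of the optimum then distinguishes the two cases of Lemma 13. □

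## 6 Strengthening the Hardness in $L_1$ and $L_\infty$

A rational linear map turns the $L_\infty$ plane into the $L_1$ plane and permutes the slopes $0,\pm1,\infty$. So consider a rational line in the $L_1$ plane that is not an axis. By symmetry, we can assume that $a=(\frac{1+s}2,\frac{1-s}2)$ with $0<s<1$. Then

$$D(p,x)=\tfrac{1+s}{2}\,|x-u|+\tfrac{1-s}{2}\,|x-u'|\qquad\text{for }p=\big(\tfrac{1+s}2\,u,\ \tfrac{1-s}2\,u'\big).$$

Hence every convex piecewise linear function with slopes $-1,s,1$ or $-1,-s,1$ is a distance function, up to an additive constant.

**Proposition 15.** *If the line is part of the input, the balanced continuous version in the $L_1$ plane is strongly NP-hard.*

*Proof.* Use the reduction of Section 5 with $s=1/(4N)$ and $H(x)=|x|/2$. Let $\lambda=(1+2s)/(1-2s)$. Choose $p_0$ so that its distance function has slopes $-1,-s,1$ and breakpoints $-\lambda$ and $1$, and let $p_1=-\lambda p_0$. With suitable $v_0,v_1$, the conclusion of Lemma 7 holds for $\kappa=\lambda^2$. All slopes of $g_0$ and $g_1$ have absolute value at least $\frac14$, so we can take $C=\frac14$ and $E=1$.

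Since $\kappa=1+\Theta(1/N)$, all coordinates are $\mathcal{O}(1)$ and $\delta=\Omega(1/N^2)$. After rounding and scaling, the coordinates are polynomially bounded integers. □

So far the capacity has grown with the instance. We now fix $s$ and bring the capacity down to three. This is best possible unless P = NP, because for $c\le2$ the problem is a minimum weight matching problem.

We reduce from exact cover by 3-sets. It is NP-hard even if the incidence graph is planar and every element belongs to two or three sets [11]. Take a straight-line grid drawing of the incidence graph. Reroute the edges near each vertex, with a constant number of bends, so that they leave the sets upwards and enter the elements from below. Make sure that no segment is horizontal. Draw a horizontal *level* through every vertex and bend, subdivide the edges at all levels, and direct them upwards. The result is a plane graph of polynomial size in which every edge joins consecutive levels.

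Its vertices without incoming edges are called *sources*. They are the sets and the local minima of the drawn edges. All other vertices are called *relays*, and have at most one outgoing edge. Every set holds three *tokens*, and every other vertex with an outgoing edge holds one. A token of vertex $i$ can be placed on an out-neighbor of $i$, or on $i$ itself if $i$ is a relay. A placement is *valid* if every relay receives exactly one token and all tokens are placed, except that a set may keep all three of its tokens.

**Lemma 16.** *A valid placement exists if and only if an exact cover exists.*

*Proof.* Follow the path from a set to one of its elements. Any two consecutive relays on it share one token, which must be placed on one of them. If the set places its tokens, the first relay of each of its three paths receives one. All tokens on these paths are then forced towards the elements, so each of the three elements receives one. If the set keeps its tokens, all tokens on its paths are forced the other way, and the elements receive none along them. So valid placements correspond to choices of sets that cover each element once. □

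Number the vertices $1,2,\dots$ level by level from the bottom, and from left to right within a level. Fix an integer $\rho>\max(4/(1-s),\,2/s)$. Let $z_i=\rho^i$ if $i$ is on an even level, and $z_i=-\rho^i$ otherwise. Define recursively

$$H_i=\begin{cases}0&\text{if $i$ is a source,}\\ s\rho^i+\max_{l\to i}A_l&\text{if $i$ is a relay,}\end{cases}\qquad A_i=H_i+s\rho^i.$$

By induction, $0\le H_i\le s\rho^i+2\rho^{i-1}\le\rho^i$ and $s\rho^i\le A_i\le2\rho^i$. Hence $A_1<A_2<\cdots$, and for $i<j$

$$H_i+H_j\ \le\ s\rho^j+3\rho^{j-1}\ <\ \rho^j-\rho^{j-1}\ \le\ |z_i-z_j|. \tag{5}$$

We describe each demand point by its *reduced cost*, which is its distance function minus a constant. For every relay $l$ we put two anchors at $z_l$, with reduced cost $|x-z_l|-H_l/2$. For every token of a vertex $i$, whose last out-neighbor is $j$, we add a point with reduced cost

$$f_i(x)=\max\{H_i+\xi-\rho^i,\ \ A_i-s\xi,\ \ H_j-\xi-\rho^j\},\qquad\text{where }\xi=\mathrm{sign}(z_i)\cdot x.$$

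The first two pieces meet at $\xi=\rho^i$. The last two meet at $\xi=-r$, where

$$r=\rho^j-\frac{\max_{l\to j}A_l-A_i}{1-s}\ \in\ [\rho^j/2,\ \rho^j].$$

So all three pieces occur, and a rational point with this reduced cost exists. The function $f_i$ attains its minimum $H_i$ only at $z_i$, and $f_i(z_j)=H_j$.

**Lemma 17.** *For every relay $l$ we have $f_i(z_l)\ge H_l$, with equality exactly when a token of $i$ can be placed on $l$.*

*Proof.* We have seen this for $l\in\{i,j\}$. Four cases remain.

**Case 1.** $z_l$ has the sign of $z_i$, and $l>i$. Then $f_i(z_l)\ge H_i+|z_l-z_i|>H_l$ by (5).

**Case 2.** $z_l$ has the sign of $z_j$, and $l>j$. Then $f_i(z_l)\ge H_j+|z_l-z_j|>H_l$ by (5).

**Case 3.** $z_l$ has the sign of $z_i$, and $l<i$. Then $f_i(z_l)\ge A_i-s\rho^l>A_l-s\rho^l=H_l$.

**Case 4.** $z_l$ has the sign of $z_j$, and $l<j$. Then $\rho^l\le r$, so $f_i(z_l)-H_l=A_i-\max_{i'\to l}A_{i'}$. Every edge $i'\to l$ has $i'\le i$. This is clear if $l$ is on a lower level than $j$, and otherwise holds because the edge does not cross $i\to j$. So the difference is nonnegative, and it vanishes exactly when $i\to l$. □

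**Lemma 18.** *At any $x$, the reduced costs of any three demand points have a nonnegative sum. The sum is zero exactly in the following cases:*

*(a) $x=z_l$, and the points are the two anchors of a relay $l$ and a token that can be placed on $l$.*

*(b) $x=z_i$, and the points are the three tokens of a set $i$.*

*Proof.* Suppose that the triple contains an anchor of a relay $l$ with $t=|x-z_l|\le H_l/2$. By Lemma 17 and (5), every point other than the anchors of $l$ has reduced cost at least $H_l$ at $z_l$, with equality only for tokens that can be placed on $l$. Its reduced cost at $x$ is therefore at least $H_l-t$. If the triple contains both anchors of $l$, the sum is at least $(2t-H_l)+(H_l-t)=t$, and it is zero exactly in case (a). If it contains only one, the sum is at least $(t-H_l/2)+2(H_l-t)\ge H_l>0$.

Otherwise, all anchors in the triple have positive reduced cost at $x$. The reduced cost of a token of $i$ is nonnegative, and it is zero exactly when $i$ is a source and $x=z_i$. Only sets have three tokens, which gives case (b). □

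We can assume that $n$ is divisible by three, since otherwise no valid placement exists. Let $c=3$ and $k=n/3$, and in the discrete version let $X$ consist of all the $z_i$. All coordinates have polynomially many bits. The cost of a solution differs from its total reduced cost by a known rational constant. By Lemma 18, the total reduced cost is always nonnegative, and it can be zero exactly when a valid placement exists. Combining this with Lemma 16, Proposition 6 and Theorem 10 completes the classification.

**Theorem 19.** *Fix a rational line in the $L_1$ or $L_\infty$ plane. If its slope is $0$, $\pm1$ or $\infty$, the capacitated line-constrained $k$-median problem with unit demands can be solved exactly in polynomial time. For every other slope it is NP-hard, even when $c=3$ and $n=3k$. Both statements hold for the continuous and the discrete version.*
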